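# ON THE CHOICE OF THE IDENTIFIABILITY CONDITION IN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

The level of a regression function is commonly identified by requiring that a location functional of the error distribution be zero. The efficiency bound depends on the functional chosen. We determine which choices can be improved uniformly when the errors are log-concave and independent of the covariate. A continuously Hellinger differentiable location functional with everywhere positive bound is admissible if and only if its influence function is affine on each interval on which the log-density of the errors is affine. It follows that the mean is admissible, and that no other functional with continuously differentiable influence functions is. The quantiles are also inadmissible, and for the median we give an improvement in closed form. Without the shape restriction, no smooth strictly monotone M-functional can be improved by a smooth functional. Finally, no functional in our class stays within a constant factor of the bound for a known error distribution at all log-concave errors.

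*AMS subject classifications.* 62G20, 62G05, 62C15.

*Key words and phrases.* Efficient influence function, location functional, admissibility, log-concave density, identifiability, adaptive estimation.

## 1. Introduction.

Consider the model

$$Y=\varrho(Z,\xi)+\varepsilon, \tag{1.1}$$

in which the error $\varepsilon$ is independent of the covariate $Z$ and their distributions $F$ and $G$ are unknown. Suppose that the family of regression functions is closed under the addition of constants. A constant can then be moved between the two terms of (1.1), and a further condition must fix the level. To do this without restricting the shape of $F$, one picks a translation equivariant functional $T$ and demands $T(F)=0$.

Schick (1993) found the efficient influence function under a general error model. If $F$ has finite Fisher information $J$, the error model affects his bound only through a number $J_*\le J$. For the condition $T(F)=0$ write $V_T(F)=1/J_*$. The bound for the average regression effect, for instance, is $\operatorname{Var}\varrho(Z,\xi)+V_T(F)$. Three familiar choices are the following.

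1. *Mean zero.* Here $V_T(F)$ is the error variance.
2. *An M-condition* $\int\psi\,dF=0$. Here $V_T(F)=\int\psi^2\,dF/(\int\psi'\,dF)^2$.
3. *Median zero.* Here $V_T(F)=1/(4f(0)^2)$.

Schick computes the first two in his Remark 3.13 and leaves the choice to the user. We ask which conditions can be replaced by another whose bound is never larger and is sometimes smaller. Those that cannot will be called admissible.

One might expect the mean to be the inadmissible choice. It attains $1/J$ only at normal errors. For symmetric errors it is dominated by the normal scores estimate [Chernoff and Savage (1958), Hodges and Lehmann (1963)] and by adaptive estimates [Stone (1975), Bickel (1982)]. An M-condition with increasing $\psi$ attains $1/J$ at the log-concave density proportional to $\exp(-\int_0^x\psi)$, so it is unbeatable there.

For log-concave errors the answer is the opposite. We work with the continuously differentiable functionals of Definition 2.1. Section 3 characterizes the admissible ones among those with $V_T>0$. The mean is admissible, and it is the only admissible functional whose influence functions are continuously differentiable. Every other M-condition with a bounded, positive, continuous derivative can be strictly improved on an open dense set of log-concave distributions, at no cost at the remaining ones. Section 4 contains examples. If $\mu$ is the mean and $m$ the median, we show there that

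$$m+\frac{(\mu-m)\,|\mu-m|}{2E|\varepsilon-m|} \tag{1.2}$$

has a strictly smaller bound than $m$ at every log-concave distribution with $\mu\ne m$, and the same bound at the others. Section 5 shows how to realize an improvement in linear regression. Section 6 proves that $JV_T$ is unbounded over log-concave errors for every $T$ in our class. The proof of one proposition is postponed to Section 7.

The closest earlier work is Bickel and Lehmann (1975). They proposed comparing measures of location of asymmetric distributions by the asymptotic variances of their estimates, and studied the efficiencies of L-, M- and R-functionals relative to the mean. We use their criterion, so we too compare different estimands. Unlike them, we do not require functionals to preserve stochastic order. Jones and Anaya-Izquierdo (2011) study orthogonal parametrizations of parametric skew families. Regression with log-concave errors is treated by Dümbgen, Samworth and Schuhmacher (2011), adaptation under symmetry and log-concavity by Laha (2021), and the data-driven choice of a convex loss by Feng, Kao, Xu and Samworth (2024). We know of no earlier characterization of admissible location functionals.

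Several devices in the proofs are borrowed. The multiplier in the proof of Theorem 3.5 comes from uniqueness proofs for eikonal equations [Ishii (1987)]. Our improvements are analogous to the strict subsolutions of Fathi and Siconolfi (2004). Piecewise affine perturbations of a log-density are standard in log-concave likelihood theory [Dümbgen and Rufibach (2009)]. The loop in Section 6 imitates propulsion by cyclic changes of shape [Shapere and Wilczek (1989)].

NOTATION. Let $\mathfrak L$ be the set of distributions on $\mathbb R$ with a log-concave density, and let $\bar{\mathfrak L}$ be $\mathfrak L$ together with the point masses $\delta_x$. Both carry the topology of weak convergence. The density, mean and standard deviation of $F$ are $f$, $\mu(F)$ and $\sigma(F)$. We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the inner product and norm of $L_2(F)$, and $L_*(F)$ for its subspace of centered functions. If $F$ has finite Fisher information, then $\ell=-f'/f$ and $J=J(F)=\|\ell\|_F^2$. Affinity of an element of $L_2(F)$ is understood almost everywhere.

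## 2. The bound attached to a location functional.

We use three known facts.

(L1) There are absolute constants $a,C>0$ such that $f(x)\le C\sigma^{-1}\exp(-a|x-\mu|/\sigma)$ for all $F\in\mathfrak L$ [Kim and Samworth (2016)].

(L2) The set $\bar{\mathfrak L}$ is weakly closed [Borell (1974)]. If $F_n\to F$ in $\mathfrak L$, then $f_n\to f$ almost everywhere [Cule and Samworth (2010)], and hence, by concavity, locally uniformly inside the support of $F$.

(L3) Convolutions of log-concave functions are log-concave [Prékopa (1973)].

By (L1), a convergent sequence in $\bar{\mathfrak L}$ has uniformly exponential tails, so all moments are continuous on $\bar{\mathfrak L}$. If the limit is in $\mathfrak L$, the densities have a common exponential envelope.

Convolution with normal laws shows that the positive smooth densities with finite Fisher information are dense in $\mathfrak L$. Call $F\in\mathfrak L$ *polygonal* if it has compact support and $\log f$ consists of finitely many affine pieces there. Linear interpolation of $\log f$ shows that each $F\in\mathfrak L$ is a limit of polygonal distributions carried by its support.

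Let $F_n,F\in\mathfrak L$ and $0\ne t_n\to0$. We say that $(F_n,t_n)$ has *tangent* $s\in L_*(F)$ if $(\sqrt{f_n}-\sqrt f)/t_n\to s\sqrt f/2$ in $L_2(\mathbb R)$. In that case

$$\frac1{t_n}\int\phi_n\,d(F_n-F)=\int\phi_n(\sqrt{f_n}+\sqrt f)\,\frac{\sqrt{f_n}-\sqrt f}{t_n}\,dx\to\langle\phi,s\rangle_F \tag{2.1}$$

whenever $\phi_n\to\phi$ almost everywhere and the $\phi_n$ have a common polynomial bound.

**2.1 DEFINITION.** A continuous map $S:\mathfrak L\to\mathbb R$ is *continuously differentiable* if there are *influence functions* $\dot S_F\in L_*(F)$ with two properties:

(i) $(S(F_n)-S(F))/t_n\to\langle\dot S_F,s\rangle_F$ whenever $(F_n,t_n)$ has tangent $s$ at $F$;

(ii) $F\mapsto\dot S_F\sqrt f$ is continuous from $\mathfrak L$ to $L_2(\mathbb R)$.

A *location functional* is a continuous map $T:\bar{\mathfrak L}\to\mathbb R$ that is continuously differentiable on $\mathfrak L$ and satisfies $T(\delta_0)=0$ and $T(F(\cdot-t))=T(F)+t$. Its *bound* is

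$$V_T(F)=\|\dot T_F\|_F^2.$$

It is *affine equivariant* if it also commutes with multiplication of the error by any nonzero constant.

The log-concave densities proportional to $f(x)\exp(-t(x-k)_+)$, $t\downarrow0$, have as tangent the centered version $s_k$ of $-(x-k)_+$. If $g\in L_*(F)$ is orthogonal to all $s_k$, differentiating twice in $k$ gives $gf=0$. So the $s_k$ span a dense subspace of $L_*(F)$, and influence functions are unique.

Schick (1993) defines $\ell_*$ as the component of $\ell$ orthogonal to the tangent space of the error model, and puts $J_*=\|\ell_*\|_F^2$. We take this space to be the closed linear span of the tangents.

**2.2 LEMMA.** *Let $T$ be a location functional, and let $F\in\mathfrak L$ have finite Fisher information and $T(F)=0$. Then $\langle\dot T_F,\ell\rangle_F=1$. For the error model $\{F'\in\mathfrak L:T(F')=0\}$ one has $\ell_*/J_*=\dot T_F$ and $J_*=1/V_T(F)$.*

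PROOF. The translates of $F$ have tangent $\ell$, which gives the first claim. All tangents of the error model are orthogonal to $\dot T_F$. Translating the path with tangent $s_k$ back into the error model produces the tangent $s_k-\langle\dot T_F,s_k\rangle_F\,\ell$. The map $s\mapsto s-\langle\dot T_F,s\rangle_F\,\ell$ is a continuous projection of $L_*(F)$ onto the orthogonal complement of $\dot T_F$. The tangent space is therefore this complement, and $\ell_*=\dot T_F/V_T(F)$. □

In particular $JV_T\ge1$. For the mean and for M-conditions, the lemma gives the same $J_*$ as Schick's unrestricted error models.

Suppose the constants are among the directions of the regression function. Formula (3.5) of Schick (1993) then shows that a differentiable scalar characteristic has efficient influence function

$$u(Z)+(v(Z)-\bar v)\frac{\ell(\varepsilon)}J+\bar v\,\dot T_F(\varepsilon). \tag{2.2}$$

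Here $u$ and $v$ represent the derivatives of the characteristic with respect to $G$ and the regression function, and $\bar v=\int v\,dG$. The three terms are orthogonal, and the last has variance $\bar v^2V_T(F)$. For the average regression effect, and for the intercept of a linear regression, $\bar v=1$ and the first two terms do not depend on $T$. Comparing identifiability conditions thus amounts to comparing the functions $V_T$.

## 3. Admissible identifiability conditions.

**3.1 DEFINITION.** A location functional $U$ *improves on* $T$ if $V_U\le V_T$ throughout $\mathfrak L$, with strict inequality somewhere. If no such $U$ exists, $T$ is *admissible*.

Bounds are continuous on $\mathfrak L$. It therefore makes no difference if the comparison is restricted to smooth densities with finite Fisher information.

**CONDITION A** (at $F$). The function $\dot T_F$ is affine on every subinterval of the support of $F$ on which $\log f$ is affine.

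The role of this condition can be seen as follows. For a translation invariant $S$,

$$V_{T+S}-V_T=2\langle\dot T_F,\dot S_F\rangle_F+\|\dot S_F\|_F^2. \tag{3.1}$$

So an improving $S$ must decrease when $F$ is moved in the direction $\dot T_F$. If Condition A fails, one of the directions $\pm\dot T_F$ points out of $\mathfrak L$, and an inequality that holds on $\mathfrak L$ can be turned into such an $S$.

**3.2 THEOREM.** *Let $T$ be a location functional, and suppose that the set $\mathfrak B$ of distributions at which Condition A fails is not empty. Then there is a location functional $U$ with $V_U\le V_T$ on $\mathfrak L$ and $V_U<V_T$ on an open set containing $\mathfrak B$. If $T$ is affine equivariant, $U$ can be chosen affine equivariant.*

The improvement is assembled from simple pieces. Let $\varsigma$ denote either the constant $1$ or the functional $\sigma$. For $\phi\in C_c^\infty(\mathbb R)$ put

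$$M_\phi(F)=\int\phi(y)\,dF(x),\qquad y=\frac{x-\mu(F)}{\varsigma(F)}.$$

By (2.1), the maps $\mu$, $\varsigma$ and $M_\phi$ are continuously differentiable, with

$$\dot M_\phi=\phi(y)-M_\phi-\frac{\dot\mu}{\varsigma}\int\phi'(y)\,dF-\frac{\dot\varsigma}{\varsigma}\int y\,\phi'(y)\,dF. \tag{3.2}$$

**3.3 DEFINITION.** A *correction* is a map $S=\varsigma\,\Psi(M_{\phi_1},\dots,M_{\phi_N})$, with $\Psi$ continuously differentiable, such that $|S|\le B\sigma$ on $\mathfrak L$ for some constant $B$. We set $S=0$ at point masses.

If $T$ is a location functional and $S$ a correction, then $T+S$ is a location functional.

**3.4 PROPOSITION.** *If Condition A fails at $F_0$, there is a correction $S$ such that $V_{T+S}\le V_T$ on $\mathfrak L$ and $V_{T+S}(F_0)<V_T(F_0)$. If $T$ is affine equivariant, one can arrange that $T+S$ is too.*

PROOF OF THEOREM 3.2. The sets $\{V_{T+S}<V_T\}$ supplied by the proposition are open and cover $\mathfrak B$. Since $\mathfrak L$ is separable, those belonging to a sequence $S_1,S_2,\dots$ already cover $\mathfrak B$. Put

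$$\mathfrak K_n=\{F\in\mathfrak L:|\mu(F)|\le n,\ 1/n\le\sigma(F)\le n\}.$$

By (L1), (3.2) and the Cauchy–Schwarz inequality, a correction is Lipschitz for the Hellinger distance on $\mathfrak K_n$, and its influence function has bounded norm there. Let $B_n$ bound these two quantities for $S_n$ on $\mathfrak K_n$, and also bound $|S_n|/\sigma$ on $\mathfrak L$. Define

$$c_n=\frac{2^{-n}}{1+B_n},\qquad U=T+\sum_nc_nS_n.$$

Every $F\in\mathfrak L$ is interior to some $\mathfrak K_n$. So the series, the series of influence functions and the series of difference quotients converge locally uniformly. Also $|U-T|\le\sigma$. Hence $U$ is a location functional.

Its influence function is a convex combination of $\dot T_F$ and the functions $\dot T_F+\dot S_{n,F}$, and each of the latter has positive weight. The triangle inequality gives the assertions about $V_U$. Affine equivariance is preserved under convex combinations. □

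The converse comes with a stability bound.

**3.5 THEOREM.** *Let $T$ be a location functional that satisfies Condition A and $V_T(F)>0$ at every $F\in\mathfrak L$. Let $U$ be a location functional with $V_U\le\kappa^2V_T$ on $\mathfrak L$, where $\kappa\ge1$. Then, for each $F\in\mathfrak L$ carried by $[a,b]$,*

$$(\kappa-1)(T(F)-b)\le U(F)-T(F)\le(\kappa-1)(T(F)-a). \tag{3.3}$$

*In particular, $V_U\le V_T$ implies $U=T$, and $T$ is admissible.*

PROOF. Let $\mathfrak P_k$ consist of the point masses in $[a,b]$ and the polygonal distributions carried by $[a,b]$ that have at most $k$ pieces. This set is compact. Indeed, take a sequence in it with a nondegenerate limit, and pass to a subsequence along which the knots and endpoints converge. By (L2), the limiting log-density is affine between the limiting knots.

Fix $\lambda>\kappa$, and let $F$ be a point at which the continuous function $D=U-\lambda T$ attains its maximum or its minimum over $\mathfrak P_k$. We claim that $F$ is a point mass.

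Suppose not. On the support $I$ of $F$ write $\log f=\min_iL_i$, where $L_1,\dots,L_j$, $j\le k$, are the distinct affine pieces. By Condition A, $\dot T_F$ equals an affine function $N_i$ on the $i$th piece. The densities

$$f_t\propto\exp\Big(\min_i\,(L_i+tN_i)\Big)1_I$$

belong to $\mathfrak P_k$ for every real $t$. The exponent is Lipschitz in $t$, uniformly on $I$. Away from the knots, its derivative at $t=0$ is $\dot T_F$. By dominated convergence the path has tangent $\dot T_F$, for both signs of $t$.

The derivative of $D$ along the path must vanish, so

$$\langle\dot U_F,\dot T_F\rangle_F=\lambda V_T(F).$$

The Cauchy–Schwarz inequality gives $V_U(F)\ge\lambda^2V_T(F)>\kappa^2V_T(F)$, a contradiction. This proves the claim.

Since $D(\delta_x)=-(\lambda-1)x$, we obtain $-(\lambda-1)b\le D\le-(\lambda-1)a$ on $\mathfrak P_k$. Let $\lambda\downarrow\kappa$ to get (3.3) for polygonal $F$, and approximate to get it in general. If $\kappa=1$, then $U=T$ on a dense subset of $\mathfrak L$, and hence everywhere. □

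Together, the two theorems show that *a location functional with everywhere positive bound is admissible if and only if it satisfies Condition A at every $F$*. Positivity is automatic where the Fisher information is finite. We do not decide the case in which Condition A holds and $V_T$ vanishes somewhere.

**3.6 COROLLARY.** *The mean is admissible. Let $T$ be any other location functional such that each $\dot T_F$ is continuously differentiable inside the support of $F$. Then $T$ is inadmissible. Moreover, it has an improvement $U$ such that the closure of $\{V_U<V_T\}$ contains every $F$ at which $\dot T_F$ is not affine.*

PROOF. The mean has influence function $x-\mu$, so Theorem 3.5 applies to it.

Now let $T$ be as stated, and suppose $F$ is not in the closure of $\mathfrak B$. Choose polygonal $F_n\to F$ outside $\mathfrak B$. Each $\dot T_{F_n}$ is piecewise affine and continuously differentiable, hence affine. By property (ii) of Definition 2.1, $\dot T_F$ is affine. So the closure of $\mathfrak B$ contains every $F$ at which $\dot T_F$ is not affine.

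In view of Theorem 3.2, it remains to show that such an $F$ exists. Otherwise $\dot T_F=c(F)(x-\mu(F))$ for all $F$. Lemma 2.2 gives $c(F)=1$ when $J(F)<\infty$. Then $V_T=\sigma^2$ on $\mathfrak L$ by continuity, and Theorem 3.5 gives $T=\mu$. □

These improvements depend on the shape restriction. To see this, let $\mathfrak M_c$ be the set of all distributions on $[-c,c]$. Call a functional $T$ on $\bigcup_c\mathfrak M_c$ *smooth* if $T(\delta_x)=x$ and

$$T(F')-T(F)=\int_0^1\!\!\int\dot T_{F+t(F'-F)}\,d(F'-F)\,dt,$$

where $\dot T_F$ is centered under $F$ and $\dot T_F(x)$ is jointly continuous on each $[-c,c]\times\mathfrak M_c$. Define $V_T$ as before.

**3.7 THEOREM.** *Let $T$ and $U$ be smooth, and let $V_T$ be positive except at point masses. If $V_U\le V_T$ at all distributions with a density in $C_c^\infty(\mathbb R)$, then $U=T$.*

PROOF. The functionals and their bounds are continuous on each $\mathfrak M_c$. By mollification, $V_U\le V_T$ holds on all of $\mathfrak M_c$. For $\lambda>1$, let $F$ be a maximizer or minimizer of $U-\lambda T$ over this compact set. The measures $(1+t\dot T_F)\,dF$ lie in $\mathfrak M_c$ for small $|t|$. As before, this gives $\langle\dot U_F,\dot T_F\rangle_F=\lambda V_T(F)$, which forces $F$ to be a point mass. Hence $|U-\lambda T|\le(\lambda-1)c$ on $\mathfrak M_c$. Let $\lambda\downarrow1$. □

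## 4. Examples.

**4.1. M-conditions.** Let $\psi(0)=0$, and let $\psi$ have a bounded, positive, continuous derivative. Let $T_\psi(F)$ be the root of $\int\psi(x-t)\,dF(x)=0$. Applying (2.1) to this equation shows that $T_\psi$ is a location functional with

$$\dot T_{\psi,F}(x)=\frac{\psi(x-T_\psi(F))}{\int\psi'(z-T_\psi(F))\,dF(z)}.$$

If $\psi$ is not linear, this function is not affine for any $F$ with full support. By Corollary 3.6, $T_\psi$ can be strictly improved on an open dense subset of $\mathfrak L$, with no loss anywhere in $\mathfrak L$.

The functional $T_\psi$ also satisfies the assumptions of Theorem 3.7. So any other smooth functional has a larger bound at some smooth density. A smooth improvement on $\mathfrak L$ is therefore paid for at errors that are not log-concave.

**4.2. Quantiles and rank functionals.** Let $q$ and $q_n$ be the $p$-quantiles of $F$ and $F_n$, $0<p<1$. By (L2),

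$$p-F_n(q)=(q_n-q)(f(q)+o(1)).$$

With (2.1), this shows that the quantile is a location functional with influence function $(p-1\{x\le q\})/f(q)$. Condition A fails at the uniform distribution.

The expansion is uniform for $p$ in compact subsets of $(0,1)$. Integrating it shows that trimmed means are location functionals. Their influence functions are Winsorized versions of $x$, and Condition A again fails at the uniform distribution.

The Hodges–Lehmann functional is the median of $(\varepsilon+\varepsilon')/2$, where $\varepsilon'$ is an independent copy of $\varepsilon$. By (L3) the same argument applies. The influence function is a positive multiple of $1/2-F(2T(F)-x)$, and Condition A fails at the Laplace distribution.

All these functionals are thus inadmissible.

**4.3. An explicit improvement of the median.** Let $m$ be the median of $F\in\mathfrak L$, and put

$$D=\int|x-m|\,dF,\qquad w=\frac{\mu-m}{D}\in(-1,1).$$

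The functional (1.2) is $U=m+Dw|w|/2$. It is affine equivariant and lies between the median and the mean.

**4.4 THEOREM.** *The functional $U$ is a location functional, and for every $F\in\mathfrak L$,*

$$V_U(F)\le\frac1{4f(m)^2}\Big(1-w^2\,\frac{1-|w|}{1+|w|}\Big).$$

PROOF. Write $y=x-m$ and $a=1/(2f(m))$, so that $\dot m=a\operatorname{sgn}y$. The median minimizes the mean absolute deviation. Hence $D(F_n)-D(F)$ lies between $\int|x-m(F_n)|\,d(F_n-F)$ and $\int|x-m(F)|\,d(F_n-F)$. By (2.1), $\dot D=|y|-D$. Thus $U$ is a location functional, and

$$\dot U=\dot m+\tfrac12|w|\,g,$$

where $g$ is the centered version of $2y-w|y|-2a\operatorname{sgn}y$. Direct calculation gives

$$\langle\dot m,g\rangle_F=-2a(a-D)-aDw^2\le-2a(a-D). \tag{4.1}$$

Condition on $y>0$ or on $y<0$. In either case $r=|y|$ has a log-concave density with value $1/a$ at zero, so its hazard rate is at least $1/a$. Its survival function $\bar H$ then satisfies $\int_t^\infty\bar H\le a\bar H(t)$. This yields $Er\le a$ and $Er^2\le2aEr$.

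The two conditional means of $r$ are $D(1+w)$ and $D(1-w)$. So $D(1+|w|)\le a$, that is,

$$a-D\ge\frac{a|w|}{1+|w|}. \tag{4.2}$$

Next, $E(\beta r-2a)^2\le4a^2+2a\beta(\beta-2)Er$ for real $\beta$. Apply this with $\beta=2-w$ on $y>0$ and with $\beta=2+w$ on $y<0$. Averaging gives

$$\|g\|_F^2\le4a^2-2aDw^2\le4a^2. \tag{4.3}$$

Insert (4.1)–(4.3) in $V_U=a^2+|w|\langle\dot m,g\rangle_F+w^2\|g\|_F^2/4$ to get the claim. □

At the exponential distribution, the exact ratio of $V_U$ to the bound for the median is about $0.76$.

**4.5. Other admissible functionals.** The smoothness assumption in Corollary 3.6 cannot be dropped. Let $H(F)=-\int f\log f$ be the entropy, and put

$$T=\mu+\lambda e^{H},\qquad 0<|\lambda|<1/e.$$

Apply the mean value theorem to $z\mapsto z^2\log z^2$ at $z=\sqrt f$, and use the exponential envelope from (L1). This shows that $H$ is continuously differentiable with $\dot H=-\log f-H$. Since $e^H\le\sqrt{2\pi e}\,\sigma$, the map $T$ is a location functional. Its influence function

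$$\dot T_F=x-\mu-\lambda e^H(\log f+H)$$

satisfies Condition A.

This function vanishes only if $\log f$ is affine on the whole support, with slope $b=1/(\lambda e^H)$. But an exponential or truncated exponential density with slope $b$ has $|b|e^H\le e$, which is incompatible with $|\lambda|<1/e$. So $V_T>0$, and $T$ is admissible by Theorem 3.5.

## 5. Construction of improved estimates.

The gain in Proposition 3.4 can be realized without estimating a density. Consider independent observations from the linear model

$$Y=\alpha+\beta^TZ+\varepsilon,\qquad F\in\mathfrak L,\quad T(F)=0,$$

where $Z$ has a finite nonsingular covariance matrix. Let $S$ be a correction. Under the identifiability condition defined by $T+S$, the intercept becomes $\alpha+S(F)$.

**5.1 THEOREM.** *Let $\hat\beta$ be $\sqrt n$-consistent, and let $\hat F_n$ be the empirical distribution of $Y_j-\hat\beta^TZ_j$, $j=1,\dots,n$. Then*

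$$S(\hat F_n)=S(F)+\frac1n\sum_{j=1}^n\dot S_F(\varepsilon_j)+o_P(n^{-1/2}).$$

*Consequently, if $J<\infty$ and $\hat\alpha$ has the efficient influence function (2.2) for $T$, then $\hat\alpha+S(\hat F_n)$ has the efficient influence function for $T+S$.*

PROOF. As $S$ is translation invariant, we may replace the residuals by $\varepsilon_j-d_j$, where $d_j=(\hat\beta-\beta)^T(Z_j-\bar Z)$. We have $\sum d_j=0$ and $\sum d_j^2=O_P(1)$. Independence of errors and covariates gives $\sum d_j\phi(\varepsilon_j)=O_P(1)$ for each $\phi\in L_2(F)$.

The residuals therefore have the same sample mean as the errors, and the two sample variances differ by $O_P(1/n)$. So $\hat\mu=\mu(\hat F_n)$ and $\hat\varsigma=\varsigma(\hat F_n)$ are asymptotically linear, with influence functions $\dot\mu$ and $\dot\varsigma$.

For $\phi\in C_c^\infty(\mathbb R)$, expand $\phi((\varepsilon_j-d_j-\hat\mu)/\hat\varsigma)$ about $(\varepsilon_j-\mu)/\varsigma$ and average over $j$. The quadratic remainder and the term linear in the $d_j$ are both $O_P(1/n)$. The other terms show that $M_\phi(\hat F_n)$ has influence function (3.2). The delta method gives the expansion. The last assertion follows from (2.2) with $\bar v=1$. □

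## 6. Comparison with a known error distribution.

If $F$ is known, $V_T(F)$ is replaced by $1/J(F)$. The product $JV_T$ thus measures the price of not knowing $F$. For the mean it equals $J\sigma^2$. We now show that no location functional does better in the worst case, apart from an absolute constant.

**6.1 THEOREM.** *For every location functional $T$ and every $M\ge1$,*

$$\sup\{J(F)V_T(F):F\in\mathfrak L,\ J(F)\sigma^2(F)\le M\}\ge M/2000.$$

PROOF. Call the supremum $K$, and assume it is finite. The normal distribution shows $K\ge1$, so we may take $M=10/\eta^2$ with $0<\eta\le1$. Consider the log-concave densities

$$f(x)=\frac1N\exp\Big(-\max\Big\{\frac{a-x}\alpha,\ 0,\ \frac{x-b}\beta\Big\}\Big),\qquad N=b-a+\alpha+\beta,$$

with $1\le b-a\le2$ and $\eta^2\le\alpha,\beta\le1$. They have $J=(1/\alpha+1/\beta)/N\le2/\eta^2$ and $\sigma^2\le5$. Hence they satisfy $J\sigma^2\le M$, and $V_T\le K/J$ on this family.

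The family is Hellinger differentiable in each parameter. The scores for $b$ and $\beta$ are the centered versions of $1\{x>b\}/\beta$ and $(x-b)_+/\beta^2$. Their squared norms are at most $1/(\beta N)$ and $2/(\beta N)$. The Cauchy–Schwarz inequality and symmetry give

$$\Big|\frac{\partial T}{\partial b}\Big|\le\sqrt{\frac{K\alpha}\beta},\quad\Big|\frac{\partial T}{\partial\beta}\Big|\le\sqrt{\frac{2K\alpha}\beta},\quad\Big|\frac{\partial T}{\partial a}\Big|\le\sqrt{\frac{K\beta}\alpha},\quad\Big|\frac{\partial T}{\partial\alpha}\Big|\le\sqrt{\frac{2K\beta}\alpha}.$$

So one edge of the density can be moved with little effect on $T$ while the other edge is steep. Move $(a,b,\alpha,\beta)$ one coordinate at a time along

$$\begin{aligned}(0,1,\eta^2,1)&\to(0,2,\eta^2,1)\to(0,2,\eta^2,\eta^2)\to(0,2,1,\eta^2)\\&\to(1,2,1,\eta^2)\to(1,2,\eta^2,\eta^2)\to(1,2,\eta^2,1).\end{aligned}$$

Each of the two moves of $a$ or $b$ changes $T$ by at most $\eta\sqrt K$. Each of the other four changes it by at most $\eta\sqrt{2K}\int_0^1t^{-1/2}dt=2\eta\sqrt{2K}$.

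The last density is the first one translated by $1$. Therefore

$$1\le(2+8\sqrt2)\,\eta\sqrt K\le14\,\eta\sqrt K,$$

and $K\ge M/1960$. □

## 7. Proof of Proposition 3.4.

Take $\varsigma=\sigma$ if $T$ is affine equivariant, and $\varsigma=1$ otherwise. Call $F$ *normalized* if $\mu(F)=0$ and $\varsigma(F)=1$. The maps $M_\phi$, the validity of Condition A, and the quantities $V_T/\varsigma^2$ and $V_{T+S}/\varsigma^2$ are unchanged by normalization. We may thus assume that $F_0$ is normalized, and compare bounds at normalized distributions only. Write $\tau=\dot T_{F_0}$.

*Step 1. An inequality that is tight at $F_0$.* Choose a bounded open interval $I$ on which $\log f_0(x)=c+bx$ but $\tau$ is not affine. Let

$$k_r(u)=\exp\Big(-\frac1{1-u^2/r^2}\Big)1\{|u|<r\}.$$

This function is smooth and log-concave. For $z$ with $[z-r,z+r]\subset I$ put

$$\tau_r(z)=\frac{\int k_r(x-z)\tau(x)\,dF_0(x)}{\int k_r(x-z)\,dF_0(x)}=\frac{\int\tau(z+u)k_r(u)e^{bu}\,du}{\int k_r(u)e^{bu}\,du}.$$

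The functions $\tau_r$ are continuous and converge to $\tau$ locally in $L_1(I)$ as $r\to0$. So some $\tau_r$ is not affine. Its domain contains equally spaced points $z_{-1},z_0,z_1$ with

$$2\tau_r(z_0)-\tau_r(z_{-1})-\tau_r(z_1)\ne0.$$

Set $\phi_i=k_r(\cdot-z_i)$ and

$$Q=M_{\phi_0}^2-M_{\phi_{-1}}M_{\phi_1}.$$

By (L3), $Q\ge0$ on $\mathfrak L$. For $(t,s)$ near $(0,1)$,

$$\int\phi_i\Big(\frac{x-t}s\Big)dF_0(x)=s\,e^{c+bt}\,e^{bsz_i}\int k_r(u)e^{bsu}\,du,$$

which is a geometric progression in $i$. Hence $Q(F_0)=0$. Differentiating the resulting identity in $t$ and $s$ shows that the terms in $\dot\mu$ and $\dot\varsigma$ from (3.2) cancel in $\dot Q_{F_0}$. With $m_i=M_{\phi_i}(F_0)>0$ we obtain

$$\dot Q_{F_0}=m_0^2\Big(\frac{2\phi_0}{m_0}-\frac{\phi_{-1}}{m_{-1}}-\frac{\phi_1}{m_1}\Big).$$

Therefore

$$\gamma:=\langle\tau,\dot Q_{F_0}\rangle_{F_0}=m_0^2\big(2\tau_r(z_0)-\tau_r(z_{-1})-\tau_r(z_1)\big)\ne0.$$

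*Step 2. Localization.* By property (ii) of Definition 2.1, $F_0$ has a neighborhood $\mathfrak N$ in $\mathfrak L$ on which $|\mu|$, $\sigma$, $1/\sigma$ and $V_T$ are bounded and

$$|\langle\dot T_F,\dot Q_F\rangle_F-\gamma|\le|\gamma|/4. \tag{7.1}$$

Choose $\chi_1,\chi_2,\ldots\in C_c^\infty(\mathbb R)$ dense, in the uniform norm, among the continuous functions vanishing at infinity. Put

$$R_N=\sum_{j\le N}\big(M_{\chi_j}-M_{\chi_j}(F_0)\big)^2.$$

For some $N$, every normalized $F\in\mathfrak L$ with $R_N(F)<1/N$ lies in $\mathfrak N$. Otherwise a sequence outside $\mathfrak N$ would converge weakly to $F_0$. Fix such an $N$, and write $R=R_N$.

By (L1) and (3.2), there is a constant $C$ such that on $\mathfrak N$

$$\|\dot R_F\|_F\le C\sqrt{R(F)},\qquad\|\dot Q_F\|_F\le C,\qquad\|\dot\varsigma_F\|_F\le C. \tag{7.2}$$

*Step 3. The correction.* Put $A=Q+R$, so that $A\ge R\ge0$ on $\mathfrak L$ and $A(F_0)=0$. For $0<\eta\le1/N$ and $\lambda>0$ define

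$$S=\lambda\gamma\,\varsigma\,(\eta-A)_+^2.$$

We check that $|S|\le B\sigma$. For $\varsigma=\sigma$ this is clear. For $\varsigma=1$ it holds because $S$ is bounded and vanishes unless the centered version of $F$ lies in $\mathfrak N$, where $\sigma$ is bounded below. Thus $S$ is a correction.

Where $A\ge\eta$ we have $\dot S_F=0$, and the bound is unchanged. Now let $F$ be normalized with $A(F)<\eta$. Then $F\in\mathfrak N$, and

$$\dot S_F=-2\lambda\gamma(\eta-A)\,g,\qquad g=\dot Q_F+\dot R_F-\tfrac12(\eta-A)\dot\varsigma_F.$$

By (7.2), $\|g-\dot Q_F\|_F\le2C\sqrt\eta$ and $\|g\|_F\le3C$. Since $V_T$ is bounded on $\mathfrak N$, (7.1) allows us to fix $\eta$ so small that

$$\gamma\,\langle\dot T_F,g\rangle_F\ge\gamma^2/2$$

for all such $F$. Then (3.1) gives

$$V_{T+S}(F)-V_T(F)\le-2\lambda\gamma^2(\eta-A)\big(1-18\lambda\eta C^2\big).$$

For $\lambda<1/(18\eta C^2)$ the right side is negative. In particular, the inequality is strict at $F_0$.

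*Step 4. Reflection.* If $T$ is affine equivariant, $U=T+S$ already commutes with translations and positive scale changes. Let $F^-$ be the reflection of $F$, and replace $U(F)$ by

$$\tfrac12\big(U(F)-U(F^-)\big)=T(F)+\tfrac12\big(S(F)-S(F^-)\big).$$

The added term is again a correction, and the new functional is affine equivariant. The norm of its influence function is at most

$$\tfrac12\Big(\sqrt{V_U(F)}+\sqrt{V_U(F^-)}\Big).$$

As $V_T(F^-)=V_T(F)$, this is at most $\sqrt{V_T(F)}$, with strict inequality at $F_0$. □
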